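# The Width of ReLU Networks under Coupled Initialization – A Sharp Analysis in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent from a coupled Gaussian initialization trains a two-layer ReLU network of width $O(\gamma^{-2}\log n)$ on any $n$ points with Neural Tangent Kernel (NTK) margin $\gamma$, and width $\Omega(\gamma^{-1})$ can be necessary [Munteanu, Omlor, Song and Woodruff, ICML 2022]. The lower bound has the right exponent in the plane, while every dimension $d\ge3$ was left open. We show that the exponent is $2-2/d$. For $d\ge3$, width $O(d\,\gamma^{-2+2/d})$ suffices for the same algorithm, with no dependence on $n$ and no logarithmic factor. For fixed $d$ this is optimal up to a constant in the NTK regime, and up to a factor $O(\log(1/\gamma))$ among all two-layer ReLU networks. We also determine the exponent for data of intrinsic dimension $k$ in an arbitrary ambient space. It is $2-2/(k+2)$ for Gaussian initialization in the NTK regime and $2-2/(k+1)$ for the best network. The latter is attained by a coupled initialization that depends on the inputs but not on the labels.

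## 1 Introduction

Many convergence proofs for neural networks compare training with a linear method whose kernel is the Neural Tangent Kernel (Jacot et al., 2018). They assume that the infinitely wide network fits the data well, and then take the hidden layer wide enough to inherit this property. A basic question is how many neurons this takes.

For classification, the usual assumption is that the infinite network separates the data with a margin $\gamma$. Ji and Telgarsky (2020) proved that width roughly $\gamma^{-8}$ then suffices. Munteanu et al. (2022) lowered this to $O(\gamma^{-2}\log n)$ by initializing the neurons in cancelling pairs, and proved a lower bound of $\Omega(\gamma^{-1})$. They showed that the natural separator, an empirical mean, cannot do better than $\gamma^{-2}$. In the plane they found another separator, which works at width $O(\gamma^{-1}\log n)$. That construction costs $\gamma^{-(d-1)}$ in dimension $d$, so it gains nothing for $d\ge3$. They asked whether better separators exist there.

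We answer this question. Better separators exist in every dimension, and width $O(d\,\gamma^{-2+2/d})$ suffices for all $d\ge3$. The exponents for $d=2,3,4,\dots$ are thus $1,\frac43,\frac32,\dots$, and we prove that no two-layer ReLU network achieves smaller ones. In the plane, random initialization provably pays an extra logarithm. Our bound shows that this happens in no other dimension.

We then consider inputs in a space of any dimension that can be covered by $O(h^{-k})$ balls of radius $h$, for every $h$. A subquadratic width again suffices. Here, however, Gaussian initialization in the NTK regime is polynomially worse than the best network, by exactly one dimension in the exponent. Changing the distribution of the initial weights removes the loss. Table 1 summarizes the bounds.

### 1.1 Related Work

**Convergence under a margin assumption.** Separability by the NTK was used by Nitanda et al. (2019) and Ji and Telgarsky (2020). Taheri and Thrampoulidis (2024) obtain a $\gamma^{-4}$ dependence of the width for smooth activations. Coupled initialization appears in Daniely (2020). Like Munteanu et al. (2022), we combine it with a large initial scale, which makes training lazy in the sense of Chizat et al. (2019). Dimension-free test error bounds of order $\tilde O(1/(\gamma^2n))$ are known; see Li et al. (2025) and the references there.

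**Approximation with chosen neurons.** The exponent $2-2/d$ is familiar from the discrepancy of halfspaces (Alexander, 1990; Matoušek, 1995) and from approximation by shallow networks (Makovoz, 1996; Ma et al., 2022). Matoušek's theorem already implies that some network of width $O_d(\gamma^{-2+2/d})$ classifies the data. Its neurons are selected using the target function, so this gives no guarantee for training from a random initialization.

**Approximation with random neurons.** Random or fixed features with optimized coefficients can beat the Monte Carlo rate in mean square under a given input distribution (Bach, 2017; Liu et al., 2025). A margin requires accuracy at every input, together with bounded coefficients. Krieg and Sonnleitner (2024) found a phenomenon like ours for Sobolev functions: random sample points lose no logarithm in a certain range of exponents. Karhadkar et al. (2024) bound the smallest NTK eigenvalue in every dimension. Such bounds give separators that are bounded in mean square, whereas our hard instances need separators that are bounded pointwise.

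**Roadmap.** Section 2 sets up the problem, Section 3 states the results, Section 4 explains the proofs, and Section 5 discusses what remains open. Appendices A and B collect tools. Appendix C proves the lower bounds, and Appendices D and E prove the upper bounds.

## 2 Problem Formulation and Initialization Scheme

The data are unit vectors $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ with labels $y_i\in\{-1,1\}$. The network is
$$f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\max\{\langle w_r,x\rangle,0\}.$$
We write $\mu$ for the standard Gaussian measure on $\mathbb R^d$, and put
$$\iota_x(w)=\mathbf 1[\langle w,x\rangle>0],\qquad \alpha=2-\frac2d .$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 2.1 (Coupled initialization).** Let $m=2M$ and $\beta>0$. Draw *gates* $z_1,\dots,z_M$ independently from a distribution $\nu$. Set $w_{2j-1}=w_{2j}=\beta z_j$ and $a_{2j-1}=-a_{2j}=1$. Unless stated otherwise, $\nu=\mu$.

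**Definition 2.2.** The gates *separate the data with margin $\gamma_0>0$* if there are $u_1,\dots,u_M\in\mathbb R^d$ with
$$\frac1M\sum_j\|u_j\|^2\le1\qquad\text{and}\qquad \frac{y_i}M\sum_j\langle u_j,x_i\rangle\,\iota_{x_i}(z_j)\ge\gamma_0\quad\text{for all } i .$$

This is linear separability of the tangent features at initialization. A lower bound *in the NTK regime* means that the gates do not separate the data with any positive margin.

### 2.1 Loss Function

We minimize the logistic risk
$$R(W)=\frac1n\sum_i\ln\big(1+e^{-y_if(W,x_i)}\big)$$
by the updates $W_{t+1}=W_t-\nabla R(W_t)$. The signs $a_r$ stay fixed.

## 3 Our Results

We use the margin assumption of Ji and Telgarsky (2020).

**Assumption 3.1.** There is a measurable $\bar v:\mathbb R^d\to\mathbb R^d$ with $\|\bar v(w)\|\le1$ for all $w$ such that $y_i\,\mathbb E_\mu[\langle\bar v,x_i\rangle\iota_{x_i}]\ge\gamma$ for all $i$.

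| Reference | Inputs | Gates | Sufficient width | Necessary width |
|---|---|---|---|---|
| Ji and Telgarsky (2020) | arbitrary | Gaussian | $\tilde O(\gamma^{-8})$ | $\Omega(\gamma^{-1/2})$, NTK regime |
| Munteanu et al. (2022) | arbitrary | Gaussian | $O(\gamma^{-2}\log n)$ | $\Omega(\gamma^{-1})$, any network |
| Munteanu et al. (2022) | $d=2$ | Gaussian | $O(\gamma^{-1}\log n)$ | $\Omega(\gamma^{-1}\log\frac1\gamma)$, NTK regime |
| This work | fixed $d\ge3$ | Gaussian | $O(\gamma^{-2+2/d})$ | $\Omega(\gamma^{-2+2/d})$, NTK regime; $\tilde\Omega(\gamma^{-2+2/d})$, any network |
| This work | intrinsic dimension $k$ | Gaussian | $\tilde O(\gamma^{-2+2/(k+2)})$ | $\tilde\Omega(\gamma^{-2+2/(k+2)})$, NTK regime |
| This work | intrinsic dimension $k$ | input-dependent | $\tilde O(\gamma^{-2+2/(k+1)})$ | $\tilde\Omega(\gamma^{-2+2/(k+1)})$, any network |

*Table 1: Worst-case width under Assumption 3.1. Tildes hide logarithmic factors, and $k$ is a positive integer.*

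Our main result is the upper bound in dimension $d$.

**Theorem 3.2 (informal version of Theorem D.1).** Let $d\ge3$. At width $m=O(d\,\gamma^{-2+2/d})$, gradient descent from a coupled Gaussian initialization reaches risk $\epsilon$ in $O(\epsilon^{-1}\gamma^{-2}\log^2(1/\epsilon))$ iterations.

The number of iterations is the same as in Munteanu et al. (2022), so the smaller width costs no extra steps. The next theorem shows that the exponent is optimal.

**Theorem 3.3 (informal version of Theorem C.2).** For $d\ge3$ and $\gamma\le cd^{-7/2}$ there are inputs in $\mathbb R^d$ on which every labeling has margin $\gamma$. For most labelings, any initialization that does not depend on the labels needs width $\Omega(d^{-8}\gamma^{-2+2/d})$ in the NTK regime. Any two-layer ReLU network needs width $\Omega(d^{-8}\gamma^{-2+2/d}/\log(1/\gamma))$ to classify them.

Both bounds depend polynomially on $d$. They therefore match up to logarithms throughout the range $d\le\log(1/\gamma)$, at the end of which the width has become essentially quadratic.

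Since the width does not grow with $n$, we also obtain a nearly optimal test error.

**Corollary 3.4.** Fix $d\ge3$. Suppose that Assumption 3.1 holds almost surely, with one map $\bar v$, for a distribution $\mathcal D$. Train as in Theorem 3.2 on $n\ge2$ samples with $\epsilon=1/(2n)$. With probability at least $0.9$, the test error is $O(\gamma^{-2+2/d}\log(n)/n)$. For small $\gamma$, every learning algorithm has test error $\Omega(\min\{1,\gamma^{-2+2/d}/n\})$ with constant probability on some such distribution.

Next we drop the restriction on $d$. Let $\mathcal N(X,h)$ be the least number of Euclidean balls of radius $h$, centered in $X$, that cover $X$. We say that $X$ has *intrinsic dimension* $k\ge1$ with constant $A\ge2$ if $\mathcal N(X,h)\le(A/h)^k$ for all $h\in(0,2]$.

**Theorem 3.5 (informal version of Theorem E.1).** For inputs of intrinsic dimension $k$, the conclusion of Theorem 3.2 holds at width $O(A\gamma^{-2+2/(k+2)}\log n)$. If the gates come from a suitable distribution that depends only on $X$ and $\gamma$, it holds at width $O(A\gamma^{-2+2/(k+1)}\log n)$.

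For integer $k$, the second exponent is optimal among all networks. This follows from Theorem 3.3 with $d=k+1$, and for $k=1$ from the planar example of Munteanu et al. (2022). The first exponent is optimal for Gaussian gates.

**Theorem 3.6 (informal version of Theorem C.3).** There are data of intrinsic dimension $k$, with $A=2$, on which Gaussian initialization needs width $\tilde\Omega(\gamma^{-2+2/(k+2)})$ in the NTK regime.

For example, when $k=1$, Gaussian gates need width about $\gamma^{-4/3}$, whereas about $\gamma^{-1}$ input-dependent gates suffice.

## 4 Technical Overview

### 4.1 Dimension $d$, Upper Bound

At a large initial scale, training reduces to finding a separator in the sense of Definition 2.2. The natural choice is $u_j=\bar v(z_j)$. We use $u_j=c_j\bar v(z_j)$ with $c_j\in[0,1]$. By the minimax theorem, good factors $c_j$ exist if every convex combination
$$g(w)=\sum_iq_iy_i\langle\bar v(w),x_i\rangle\iota_{x_i}(w)$$
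has a positive part whose average over the gates is $\Omega(\gamma)$. We know that $\mathbb E_\mu g\ge\gamma$. So the gates only have to avoid missing most of the positive mass of $g$, which is easier than estimating its mean.

We bound the missed mass one height at a time. The functions $g$ can shatter only about $s^{-\alpha}$ points at height $s$. Hence the part of $\{g>s\}$ that the gates miss has measure about $s^{-\alpha}/M$. Integrating from $s_0=M^{-1/\alpha}$ upwards gives $O(s_0)$ when $\alpha>1$, that is, when $d\ge3$. In the plane the integral contributes a logarithm. For this argument to work, every logarithmic loss at height $s$ must be a power of $\log(s/s_0)$, which the integral absorbs.

### 4.2 Lower Bounds

We apply a high-pass filter to the functions $\iota_x$. For $n$ random points the filtered functions are nearly orthogonal, with squared norm about $n^{-1/(d-1)}$. A signed sum of them fits any labels, but it is not bounded. We truncate the sum and filter it again. The filter does not increase the supremum norm, and truncation spoils few labels. The Sauer–Shelah lemma then gives a large subset on which every labeling has a good margin.

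For Theorem 3.6 we squeeze such a set, taken in dimension about $\log n$, into a cap of radius $n^{-1/k}$. The margin shrinks by about that factor, and so does the fraction of Gaussian gates that cut the cap.

### 4.3 Intrinsic Dimension, Upper Bound

Here the separator is explicit. Half of the gates form the natural estimator. The other half correct it, using the halfspaces of an $h$-net as control variates. This lowers the variance from a constant to $O(h)$. Gates of high leverage are too rare to be corrected, so we damp the correction on them. This is the source of the extra dimension. If we may change $\nu$, we sample those gates more often instead.

## 5 Discussion

We have determined the exponent of the width in terms of the NTK margin, for every ambient dimension and every integer intrinsic dimension. For fixed $d\ge3$, the width in the NTK regime is now known up to a constant factor.

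A factor $\log(1/\gamma)$ still separates our bounds for unrestricted networks, and we have not determined the power of $d$. Our upper bounds use a large initial scale, as do those of Munteanu et al. (2022), and say nothing about $\beta=1$. Theorem 3.6 applies only while the activation patterns stay fixed. It is open whether gradient descent from small Gaussian weights can recover the lost dimension by moving its neurons.

## References

- R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.
- N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
- B. Carl. Metric entropy of convex hulls in Hilbert spaces. *Bull. London Math. Soc.*, 1997.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
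- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. *NeurIPS*, 2020.
- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Inf. Comput.*, 1989.
- E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sb.*, 1989.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
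- K. Karhadkar, M. Murray, G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.
- D. Krieg, M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, 2024.
- Y. Li, Y. Lei, Z.-C. Guo, Y. Ying. Optimal rates for generalization of gradient descent for deep ReLU classification. arXiv:2510.02779, 2025.
- X. Liu, T. Mao, J. Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. Preprint, 2025.
- L. Ma, J. Siegel, J. Xu. Uniform approximation rates and metric entropy of shallow neural networks. *Res. Math. Sci.*, 2022.
- Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 1996.
- J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 1995.
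- A. Munteanu, S. Omlor, Z. Song, D. Woodruff. Bounding the width of neural networks via coupled initialization – a worst case analysis. *ICML*, 2022.
- A. Nitanda, G. Chinot, T. Suzuki. Gradient descent can learn less over-parameterized two-layer neural networks on classification problems. arXiv:1905.09870, 2019.
- F. Portier, J. Segers. Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.*, 2019.
- M. Rudelson, R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. Math.*, 2006.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.
- H. Taheri, C. Thrampoulidis. Generalization and stability of interpolating neural networks with minimal width. *JMLR*, 2024.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

# Appendix

## A Probability Tools

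We use the standard scalar tail inequalities, the bounded differences inequality, Gaussian concentration for Lipschitz functions, and the following results.

**Lemma A.1 (Sauer–Shelah; Dudley).** A family of subsets of an $n$-set with VC dimension at most $D$ has at most $\sum_{i\le D}\binom ni$ members. This is at most $(en)^D$, and it is at most $2^{3n/4}$ if $D\le n/5$. If $f_0$ is fixed and $f$ ranges over a $D$-dimensional space of functions, the sets $\{f_0+f>0\}$ have VC dimension at most $D$.

**Lemma A.2 (Haussler, 1995).** Let $Q$ be a probability measure and $\epsilon\in(0,1]$. A family of sets with VC dimension at most $D$ contains an $\epsilon$-net of size at most $e(D+1)(2e/\epsilon)^D$ for the distance $Q(S\triangle S')$.

**Lemma A.3 (Šidák, 1967).** Centered jointly Gaussian variables $G_i$ satisfy
$$\Pr[\,|G_i|\le t_i\text{ for all }i\,]\ge\prod_i\Pr[\,|G_i|\le t_i\,].$$

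**Lemma A.4 (Matrix Chernoff; Tropp, 2012).** Let $Y_j$ be independent positive semidefinite $N\times N$ matrices with $\|Y_j\|\le b$ and $\sum_j\mathbb EY_j=I$. Then $\sum_jY_j\succeq I/2$ with probability at least $1-Ne^{-1/(8b)}$.

## B Preliminaries

For unit vectors, $\mu(\iota_x\ne\iota_{x'})$ is their angle divided by $\pi$. Hence
$$\|x-x'\|/\pi\le\mu(\iota_x\ne\iota_{x'})\le\|x-x'\|/2. \tag{1}$$

The first lemma is the reduction of Munteanu et al. (2022), stated for the last iterate.

**Lemma B.1.** Suppose that the gates separate the data with margin $\gamma_0$. Let $\epsilon\in(0,1)$ and $T=\lceil\epsilon^{-1}\gamma_0^{-2}\ln^2(2/\epsilon)\rceil$. If $\beta|\langle z_j,x_i\rangle|>T$ for all $i,j$, then $R(W_T)\le\epsilon$. For Gaussian gates and $\beta\ge nmT/\delta$, this condition fails with probability at most $\delta$.

*Proof.* Each step moves each neuron by at most $1$, so no activation pattern changes in $T$ steps. Put $J_i=\nabla_Wf(W_0,x_i)$, and note that $\|J_i\|_F\le1$. The initial output is zero, so $f(W_t,x_i)=\langle J_i,W_t-W_0\rangle$ for $t\le T$. Thus $W_t-W_0$ follows gradient descent from $0$ on the convex, $\frac14$-smooth function
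$$\hat R(\Delta)=\frac1n\sum_i\ln\big(1+e^{-y_i\langle J_i,\Delta\rangle}\big).$$
The standard bound for such functions gives $R(W_T)\le\hat R(\Delta)+\|\Delta\|_F^2/(2T)$ for every $\Delta$.

Let $U$ have rows $a_ru_{\lceil r/2\rceil}/\sqrt m$. Then $\|U\|_F\le1$ and $y_i\langle J_i,U\rangle\ge\gamma_0$. For $\Delta=\gamma_0^{-1}\ln(2/\epsilon)\,U$, both terms are at most $\epsilon/2$. The last claim follows from $\mu(|\langle w,x\rangle|\le t)\le t$ and a union bound. ∎

**Lemma B.2.** Let $d\ge3$. On $n$ labeled points, two-layer ReLU networks of width $m$ produce at most $(en)^{3md}$ patterns $(\mathbf 1[y_if(x_i)>0])_{i\le n}$. This holds with arbitrary real weights and biases.

*Proof.* By Lemma A.1 each neuron has at most $(en)^{d+1}$ activation patterns. Once these are fixed, the output vectors lie in a space of dimension at most $m(d+1)+1$. Apply Lemma A.1 again, and use $2m(d+1)+1\le3md$. ∎

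## C Lower Bounds

### C.1 Inputs on which every labeling has a margin

**Lemma C.1.** For all $d\ge3$ and $n\ge1$ there are unit vectors $x_1,\dots,x_n\in\mathbb R^d$, each with first coordinate at least $1/(2\sqrt d)$, with the following property. For every $y\in\{-1,1\}^n$ there is $v:\mathbb R^d\to[-1,1]$ such that
$$y_i\,\mathbb E_\mu[v\,\iota_{x_i}]\ge c\,d^{-3}n^{-1/\alpha}\qquad\text{for all }i.$$

*Proof.* Let $N$ be a large constant multiple of $n$. Put $p=d-1$, $h=N^{-1/p}$ and $t=(c_0h/p)^2$, where $c_0\le\frac13$ is an absolute constant fixed in Step 2. Note that $\sqrt{h/N}=N^{-1/\alpha}$. Inner products and norms of functions are taken in $L^2(\mu)$, and $Z$ is a standard normal variable.

**Step 1: the filter.** Let $\mathsf U_\rho F(w)=\mathbb E_{w'\sim\mu}F(\rho w+\sqrt{1-\rho^2}\,w')$. Define
$$\mathsf H=\sum_{j=-p}^pb_j\mathsf U_{\rho_j},\qquad b_j=(-1)^j4^{-p}\binom{2p}{p+j},\qquad\rho_j=e^{-2j^2t}.$$
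We have $\sum|b_j|=1$ and $\sum b_j=0$. The operator $\mathsf H$ is self-adjoint and does not increase the supremum norm.

Put $\chi_x=\mathsf H\iota_x$. Then $\chi_x(w)=\chi(\langle w,x\rangle)$, where
$$\chi(u)=\sum_jb_j\Big(\Pr\big[\rho_ju+\sqrt{1-\rho_j^2}\,Z>0\big]-\mathbf 1[u>0]\Big).$$
Therefore $|\chi(u)|\le\Pr[\sigma Z\ge|u|]$ with $\sigma^2=e^{4p^2t}-1\le h^2$. In particular,
$$|\chi|\le1,\qquad\int_{\mathbb R}\chi(u)^2\,du\le h. \tag{2}$$

Write $\xi=\langle x,x'\rangle$. The Gaussian orthant formula gives $\langle\mathsf U_\rho\iota_x,\mathsf U_{\rho'}\iota_{x'}\rangle=\frac14+\frac1{2\pi}\arcsin(\rho\rho'\xi)$. Expanding the arcsine,
$$\langle\chi_x,\chi_{x'}\rangle=\sum_{l\text{ odd}}\kappa_l\tau_l^2\,\xi^l,\qquad\kappa_l=\Theta(l^{-3/2}),\qquad\tau_l=\sum_jb_je^{-2j^2lt}.$$
Since $\sin^{2p}\theta=\sum_jb_j\cos(2j\theta)$, we have $\tau_l=\mathbb E\sin^{2p}(Z\sqrt{lt})$. This gives
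$$0\le\tau_l\le\min\{1,2plt\}^p .$$
For $lt\ge1$ we also have $\tau_l\ge b_0(1-2\sum_{j\ge1}e^{-2j^2})\ge c/\sqrt p$. Consequently
$$D:=\|\chi_x\|^2\ge c\sqrt t/p .$$

**Step 2: nearly orthogonal points.** Let $x,x'$ be independent and uniform on the sphere. Then
$$\mathbb E|\xi|^l=\frac{\Gamma(\frac{l+1}2)\,\Gamma(\frac d2)}{\Gamma(\frac{l+d}2)\,\Gamma(\frac12)}\le\Big(\frac pl\Big)^{p/2},$$
by repeated use of $\sqrt{z-1/2}\le\Gamma(z+\frac12)/\Gamma(z)\le\sqrt z$. Also $\tau_l^2\le(2plt)^{p/2}\min\{1,2plt\}$. Hence
$$\mathbb E|\langle\chi_x,\chi_{x'}\rangle|\le(2p^2t)^{p/2}\sum_l\kappa_l\min\{1,2plt\}\le\frac{C(\sqrt2c_0)^p\sqrt{pt}}N\le\frac{Cp^{3/2}(\sqrt2c_0)^p}{N}\,D .$$
The constants so far do not depend on $c_0$. Fix $c_0$ so that the last expression is at most $D/(16N)$ for all $p$. Then $D\ge ch/p^2$.

Draw $x_1,\dots,x_N$ independently and uniformly. Call $i$ *good* if $\sum_{j\ne i}|\langle\chi_{x_i},\chi_{x_j}\rangle|\le D/2$. By Markov's inequality, each index is good with probability at least $7/8$. So at least half are good with probability at least $3/4$.

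Let $S=\sum_i\chi_{x_i}^2$. The pair $(\langle w,x\rangle,\langle w,x'\rangle)$ has density at most $1/(2\pi\sqrt{1-\xi^2})$, and $\mathbb E(1-\xi^2)^{-1/2}\le\pi/2$ for $d\ge3$. By (2), the expectation of $\|S\|^2$ is at most $Nh+N^2h^2\le2N^2h^2$.

We can thus fix points such that $\|S\|^2\le8N^2h^2$ and $N'\ge N/2$ indices are good. Discard the others. The Gram matrix of the remaining $\chi_{x_i}$ has norm at most $3D/2$.

**Step 3: truncation.** For $y\in\{-1,1\}^{N'}$ let $V_y=\sum_iy_i\chi_{x_i}$. Then $y_i\langle V_y,\chi_{x_i}\rangle\ge D/2$ for all $i$. Put $E_y=V_y\mathbf 1[|V_y|>B]$, with $B$ chosen below. For uniform $y$ we have $\mathbb E_yV_y^4\le3S^2$ pointwise, so
$$\mathbb E_y\|E_y\|^2\le24N^2h^2/B^2.$$

Call $i$ *spoiled* if $|\langle E_y,\chi_{x_i}\rangle|>D/4$. The Gram bound gives $\sum_i\langle E_y,\chi_{x_i}\rangle^2\le\frac32D\|E_y\|^2$, so at most $24\|E_y\|^2/D$ indices are spoiled. Take $B=Cp\sqrt{Nh}$ with $C$ large. Then at least half of all $y$ spoil at most $N'/100$ indices.

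The function $v=\mathsf H(V_y-E_y)/B$ is bounded by $1$. At every unspoiled index,
$$y_i\langle v,\iota_{x_i}\rangle=\frac{y_i\langle V_y-E_y,\chi_{x_i}\rangle}B\ge\frac D{4B}\ge cp^{-3}N^{-1/\alpha}. \tag{3}$$

**Step 4: all labelings.** There are at most $2^{0.09N'}$ sets of at most $N'/100$ indices. One of them is therefore the spoiled set of at least $2^{0.91N'-1}$ vectors $y$. These vectors have at least $2^{0.9N'-1}>2^{3N'/4}$ distinct restrictions to its complement. By Lemma A.1 they shatter a set of at least $N'/5$ unspoiled points. Every labeling of this set satisfies (3) for some $v$.

For a uniform unit vector $e$, the Paley–Zygmund inequality gives $\Pr[\langle x,e\rangle\ge1/(2\sqrt d)]\ge3/32$. So for some $e$, at least $3N/320\ge n$ of the shattered points satisfy this inequality. Keep $n$ of them and rotate $e$ to $e_1$. ∎

### C.2 Lower bounds for the width

**Theorem C.2.** For all $d\ge3$ and $n\ge1$ there are $n$ inputs in $\mathbb R^d$ on which every labeling satisfies Assumption 3.1 with $\gamma=cd^{-7/2}n^{-1/\alpha}$. In particular $n=\Omega(d^{-7}\gamma^{-\alpha})$. Moreover:

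1. Any fixed $M\le n/(5d)$ gates separate at most a $2^{-n/4}$ fraction of the labelings.
2. Networks of width $m\le n/(6d\log_2(en))$, with arbitrary weights and biases, classify at most a $2^{-n/2}$ fraction of the labelings correctly.

*Proof.* Use the points of Lemma C.1 with $\bar v=v\,e_1$. For fixed gates, the outputs in Definition 2.2 lie in a space of dimension at most $Md$, so Lemma A.1 gives the first claim. Lemma B.2, applied with all $y_i=1$, gives the second. ∎

**Theorem C.3.** Let $k\ge1$ and let $n$ be sufficiently large. There are $n$ labeled points of intrinsic dimension $k$, with $A=2$, that satisfy Assumption 3.1 with
$$\gamma=c\,n^{-1/2-1/k}(\log n)^{-7/2}.$$
If $M\le c\,n^{1+1/k}(\log n)^{-3/2}$, then $M$ Gaussian gates fail to separate them with probability at least $0.9$. This threshold is $\tilde\Omega(\gamma^{-2+2/(k+2)})$.

*Proof.* Apply Lemma C.1 with $d=\lceil\log_2n\rceil+2$, so that $n^{-1/\alpha}\ge n^{-1/2}/2$. Put $r=n^{-1/k}$ and $\rho=r/(2\sqrt d)$. Split each vector into its first coordinate and the rest, and let $\tilde x_i$ be the unit vector in the direction of $(x_{i,1},\rho x_{i,\perp})$.

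Then $\|\tilde x_{i,\perp}\|\le r\tilde x_{i,1}$. So $\tilde x_{i,1}\ge1/\sqrt2$, and the new set has diameter at most $2r$. Its covering number is $1$ for $h\ge2r$, and at most $n\le(2/h)^k$ for $h<2r$.

Given a labeling and its function $v$, define
$$\tilde v(w)=v(w_1/\rho,w_\perp)\,\exp\big(-w_1^2(\rho^{-2}-1)/2\big).$$
Then $|\tilde v|\le1$. The substitution $w_1=\rho u$ gives $\mathbb E_\mu[\tilde v\,\iota_{\tilde x_i}]=\rho\,\mathbb E_\mu[v\,\iota_{x_i}]$. So $\bar v=\tilde v\,e_1$ has the stated margin.

It suffices to treat the largest allowed $M$. A gate $z$ has a nonconstant pattern on the new set only if $|z_1|\le r\|z_\perp\|$. This has probability at most $r\sqrt d$. By Markov's inequality, with probability at least $0.95$ there are at most $n/(5d)-1$ such gates.

The remaining gates together contribute only a linear function. The outputs then lie in a space of dimension at most $n/5$, so at most a $2^{-n/4}$ fraction of the labelings is separated. Averaging over labelings, one of them is separated with probability at most $0.05+2^{-n/4}\le0.1$. ∎

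## D Upper Bound in Dimension $d$

**Theorem D.1.** Let $d\ge3$ and $\epsilon,\delta\in(0,1)$, and let Assumption 3.1 hold. Suppose that
$$m\ge C\big(d\,\gamma^{-2+2/d}+\gamma^{-1}\ln(2/\delta)\big).$$
With probability at least $1-\delta$, Gaussian gates separate the data with margin $\gamma/96$. Consequently, for $T=\lceil96^2\epsilon^{-1}\gamma^{-2}\ln^2(2/\epsilon)\rceil$ and $\beta\ge nmT/\delta$, we have $R(W_T)\le\epsilon$ with probability at least $1-2\delta$.

Put $\psi_x(w)=\langle\bar v(w),x\rangle\iota_x(w)$, and let $\mathcal G$ be the convex hull of $\{\pm\psi_x:x\in X\}$. Its members are bounded by $1$. A class *$s$-shatters* a finite set if for every choice of signs $\sigma$ on the set, some member $g$ satisfies $\sigma g\ge s$ there.

We need three lemmas. Up to the dependence on $d$, the first follows from known entropy bounds for convex hulls (Carl, 1997). We prove it by the Gaussian method of Gluskin (1989) to make that dependence explicit.

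**Lemma D.2.** If $\mathcal G$ $s$-shatters $N$ points, then $N\le(C\sqrt d/s)^\alpha$.

*Proof.* Since $s\le1$, we may assume $N\ge2$. Let $p=d-1$, and view each $\psi_x$ as a vector in $\mathbb R^N$. Shattering implies
$$\max_{x\in X}|\langle a,\psi_x\rangle|\ge s\|a\|_1\qquad\text{for all }a\in\mathbb R^N. \tag{4}$$

We first construct nets. Choose coordinates in which no input has first coordinate zero. Among inputs whose first coordinate has a given sign, the sets $\{\iota_x=1\}$ have VC dimension at most $p$: divide by the absolute value of that coordinate and use Lemma A.1.

Let $Q$ be uniform on the $N$ points, and apply Lemma A.2 to the measure $(Q+\mu)/2$. We obtain an $\epsilon$-net in $X$ of size at most $2ed(2e/\epsilon)^p\le(60/\epsilon)^p$. If $x,x'$ are within $\epsilon$ for this measure, then by (1),
$$N^{-1/2}\|\psi_x-\psi_{x'}\|_2\le\sqrt{2\epsilon}+\|x-x'\|\le\sqrt{2\epsilon}+2\pi\epsilon\le8\sqrt\epsilon .$$
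For $\epsilon>1$, a single point is a net with this radius. So for each $j\ge0$ the set $\{\psi_x\}$ has a net $\Psi_j$ with at most $4^{jp}N/2$ elements and Euclidean radius at most $C2^{-j}N^{1/2-1/(2p)}$. As $X$ is finite, some $\Psi_J$ is the whole set.

For $1\le j\le J$, call the difference between an element of $\Psi_j$ and a fixed nearest element of $\Psi_{j-1}$ a *link* of level $j$. Let $\Pi$ be the projection onto the orthogonal complement of $\Psi_0$, and let $a=\Pi G$ with $G$ standard Gaussian. By Lemma A.3, the probability that
$$|\langle a,\lambda\rangle|\le4\sqrt{jp}\,\|\lambda\|_2\quad\text{for every $j$ and every link $\lambda$ of level }j \tag{5}$$
is at least
$$\prod_{j\ge1}(1-e^{-8jp})^{4^{jp}N/2}\ge e^{-N/500}.$$

On the other hand,
$$\mathbb E\|a\|_1=\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\ge\sqrt{2/\pi}\operatorname{tr}\Pi\ge0.39N.$$
Since $\|a\|_1$ is a $\sqrt N$-Lipschitz function of $G$, we get $\Pr[\|a\|_1\le0.19N]\le e^{-N/50}$. So some $a$ in the range of $\Pi$ satisfies both (5) and $\|a\|_1>0.19N$.

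Each $\psi_x$ is an element of $\Psi_0$ plus one link of each level. Thus (4) gives
$$0.19\,sN\le C\sum_{j\ge1}\sqrt{jp}\;2^{-j}N^{1/2-1/(2p)}\le C\sqrt p\,N^{1/2-1/(2p)}.$$
The claim follows because $\frac12+\frac1{2p}=\frac1\alpha$. ∎

For $K\subset\mathbb R^N$, let $\mathcal N_\infty(K,s)$ be the least number of $\ell_\infty$ balls of radius $s$ that cover $K$. The next lemma adapts the counting argument of Alon et al. (1997); compare Rudelson and Vershynin (2006). It matters that only the ratio $N/v$ appears in the logarithm.

**Lemma D.3.** Let $K\subset\mathbb R^N$ be bounded, convex and symmetric, and let $1\le v\le N$ be an integer. If $K$ does not $(s/8)$-shatter more than $v$ coordinates, then
$$\ln\mathcal N_\infty(K,s)\le\ln\mathcal N_\infty(K,2s)+Cv\ln^2(eN/v).$$

*Proof.* The part of $K$ in any ball of radius $2s$ lies in a translate of $K'=2K\cap[-4s,4s]^N$. It suffices to cover $K'$.

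Round each $g\in K'$ to $\lfloor2g/s\rfloor\in\{-8,\dots,8\}^N$. Let $\mathcal F$ be a maximal family of rounded vectors in which any two differ by at least $2$ in at least $v$ coordinates. Every rounded vector is within $1$ of a member of $\mathcal F$ outside fewer than $v$ coordinates. That member, those coordinates and the rounded values there determine $g$ up to a ball of radius $s$. Hence
$$\mathcal N_\infty(K',s)\le|\mathcal F|\,(17eN/v)^v .$$

It remains to bound $|\mathcal F|$. A *cell* of $\mathcal F'\subseteq\mathcal F$ is a pair $(S,\ell)$, with $S\subseteq[N]$ and $\ell\in\mathbb Z^S$, such that for every sign vector $\sigma$ on $S$ some $F\in\mathcal F'$ has $\sigma(F-\ell)\ge1$ on $S$. Let $t(\mathcal F')$ count the cells, including the empty one.

Suppose that $(S,\ell)$ is a cell, and let $g_\sigma,g_{-\sigma}\in2K$ round to the witnesses for $\sigma$ and $-\sigma$. Then $g=(g_\sigma-g_{-\sigma})/4$ lies in $K$, and $\sigma g\ge s/8$ on $S$. So $|S|\le v$, and therefore $t(\mathcal F)\le(17eN/v)^v$.

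Put $b=3\cdot17^2N/v$. We show by induction that $t(\mathcal F')\ge|\mathcal F'|^{1/\log_2b}$ for nonempty $\mathcal F'$. This is clear for a single vector. Otherwise form at least $|\mathcal F'|/3$ disjoint pairs of members. Each pair differs by at least $2$ in at least $v$ coordinates. By pigeonhole, there are a coordinate $i$ and values $q'\ge q+2$ such that the subfamilies $\mathcal F_1=\{F_i=q\}$ and $\mathcal F_2=\{F_i=q'\}$ both have at least $|\mathcal F'|/b$ members.

A cell of either subfamily is a cell of $\mathcal F'$ that avoids $i$. A cell of both yields a further cell of $\mathcal F'$, by adding $i$ with $\ell_i=q+1$. Thus
$$t(\mathcal F')\ge t(\mathcal F_1)+t(\mathcal F_2)\ge2(|\mathcal F'|/b)^{1/\log_2b}=|\mathcal F'|^{1/\log_2b}.$$
We conclude that $\ln|\mathcal F|\le v\ln(17eN/v)\log_2b$. ∎

Let $P_M$ be the empirical measure of the Gaussian gates, and write $g_+=\max\{g,0\}$.

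**Lemma D.4.** Let $d\ge3$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
$$\mathbb E_\mu g_+\le48\,P_Mg_++C\sqrt d\,M^{-1/\alpha}+C\ln(2/\delta)/M .$$

*Proof.* By Lemma D.2 there is $B=C\sqrt d\ge1$ such that $\mathcal G$ does not $(s/8)$-shatter more than $(B/s)^\alpha$ points. Put $s_j=2^jBM^{-1/\alpha}$ for $j\ge0$.

**Covering.** Let $K$ be the restriction of $\mathcal G$ to any $2M$ points. If $s_j\ge1$, then $\mathcal N_\infty(K,s_j)=1$. If $s_j<1$, then $M2^{-j\alpha}=(B/s_j)^\alpha\ge1$, and Lemma D.3 applies at scale $s_j$ with $v=\lceil M2^{-j\alpha}\rceil$. Summing over scales gives
$$\ln\mathcal N_\infty(K,s_j)\le CM\sum_{i\ge j}2^{-i\alpha}(i+1)^2\le H_j:=CM2^{-j\alpha}(j+1)^2 .$$

**One height.** Fix $s=s_j<1$ and $\eta\ge8/M$. Consider the event that some $g\in\mathcal G$ has
$$\mu(g>3s)>8P_M(g>s)+\eta . \tag{6}$$
Let $P'_M$ be the empirical measure of an independent second sample. For such a $g$, Chebyshev's inequality gives $P_M'(g>3s)\ge\mu(g>3s)/2$ with probability at least $\frac12$.

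Take an $s$-cover of $\mathcal G$ on the double sample, and let $g'$ be a center within $s$ of $g$. The set $S=\{g'>2s\}$ lies between $\{g>3s\}$ and $\{g>s\}$. Therefore
$$P_M'(S)>4P_M(S)+\eta/2 . \tag{7}$$

Now fix the double sample and its cover, and swap the $i$-th points of the two samples with probability $\frac12$, independently for each $i$. This preserves the joint distribution. There are at most $e^{H_j}$ sets $S$. For each, (7) requires that $|S|>M\eta/2$ and that a sum of at most $|S|$ independent signs exceeds $3|S|/5$. By Hoeffding's inequality this has probability at most $e^{-0.09M\eta}$. So (6) has probability at most $2e^{H_j-0.09M\eta}$.

**All heights.** Take $\eta_j=12\big(H_j+\ln(4/(\delta s_j))\big)/M$. The failure probabilities sum to at most $\sum_{s_j<1}\delta s_j/2\le\delta$. Outside these events, every $g\in\mathcal G$ satisfies
$$\mathbb E_\mu g_+\le3s_0+\sum_{s_j<1}3s_j\,\mu(g>3s_j)\le3s_0+24\sum_js_jP_M(g>s_j)+3\sum_{s_j<1}s_j\eta_j .$$
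The middle term is at most $48P_Mg_+$, because $\sum_js_j\mathbf 1[g>s_j]\le2g_+$. The last term is at most
$$Cs_0\sum_{j\ge0}2^{-j(\alpha-1)}(j+1)^2+C\ln(2/\delta)/M .$$
For $d\ge3$ we have $\alpha\ge4/3$, so the series is bounded by an absolute constant. ∎

*Proof of Theorem D.1.* By the assumption on $m$, the last two terms in Lemma D.4 add up to at most $\gamma/2$. For a probability vector $q$, the function $g_q=\sum_iq_iy_i\psi_{x_i}$ lies in $\mathcal G$ and has mean at least $\gamma$. So $P_M(g_q)_+\ge\gamma/96$ for all $q$. By the minimax theorem,
$$\max_{(c_j)\in[0,1]^M}\ \min_i\ \frac1M\sum_jc_jy_i\psi_{x_i}(z_j)=\min_qP_M(g_q)_+\ge\frac\gamma{96}.$$
Take $u_j=c_j\bar v(z_j)$ and apply Lemma B.1. ∎

*Proof of Corollary 3.4.* A risk of at most $1/(2n)<(\ln2)/n$ forces zero training error. By Lemma B.2 and the standard growth function bound for consistent classifiers, the test error is $O(md\log(n)/n)$. For the lower bound, Theorem C.2 gives $\Omega_d(\gamma^{-\alpha})$ points on which every labeling has margin $\gamma$. For a class that shatters $D\ge2$ points, every learner has error $\Omega(\min\{1,D/n\})$ with constant probability, for some labeling and some distribution on those points (Ehrenfeucht et al., 1989). ∎

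## E On the Construction of a Separator for Low Intrinsic Dimension

**Theorem E.1.** Let Assumption 3.1 hold, in any dimension. Let $h\in(0,2]$, $\delta\in(0,1)$, $N=\mathcal N(X,h)$ and $\Lambda=\ln(2n/\delta)$, and let $m$ be divisible by $4$. In each of the following cases, the gates separate the data with margin $\gamma/8$ with probability at least $1-\delta$.

1. The gates are Gaussian, and $m\ge C\Lambda\,(N/h+h/\gamma^2)$.
2. The gates come from a certain distribution $\nu$ that depends only on $X$ and $h$, and $m\ge C\Lambda\,(N+1/h+h/\gamma^2)$.

To obtain Theorem 3.5, take $h=\min\{2,(A^k\gamma^2)^{1/(k+2)}\}$ in the first case and $h=\min\{2,(A^k\gamma^2)^{1/(k+1)}\}$ in the second. In both cases $h/\gamma^2$ is the largest term. Then apply Lemma B.1. The distribution $\nu$ has a density, so the condition on $\beta$ can be met almost surely, without using the labels.

The proof uses regression control variates (see Portier and Segers, 2019). The damping in Case 1 follows an idea of Cohen et al. (2015), and the distribution in Case 2 is leverage score sampling as in Bach (2017).

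*Proof.* Let $X_0\subseteq X$ be an $h$-net of size $N$, and put $\varphi(w)=(\iota_{x'}(w))_{x'\in X_0}\in\{0,1\}^N$.

**Step 1: bounding the leverage.** We choose $\nu$, a function $\omega:\mathbb R^d\to[0,1]$ and a number $L\ge1/h$. With $r=d\mu/d\nu$ and $\Sigma=hI+\mathbb E_\mu[\omega\varphi\varphi^\top]$, they will satisfy
$$r\le2,\qquad r\omega\,\varphi^\top\Sigma^{-1}\varphi\le L,\qquad\mu(\omega<1)\le h . \tag{8}$$

In Case 1, take $\nu=\mu$ and $L=N/h$. For $\Gamma\succ0$ put $\omega_\Gamma=L/\max\{L,\varphi^\top\Gamma^{-1}\varphi\}$. The map $\Gamma\mapsto hI+\mathbb E_\mu[\omega_\Gamma\varphi\varphi^\top]$ is a continuous self-map of the compact convex set $\{hI\preceq\Gamma\preceq(h+N)I\}$. By Brouwer's theorem it has a fixed point $\Sigma$. Let $\omega=\omega_\Sigma$. Then (8) holds, since
$$L\,\mu(\omega<1)\le\mathbb E_\mu[\omega\,\varphi^\top\Sigma^{-1}\varphi]\le N .$$

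In Case 2, take $\omega=1$ and $L=2N+1/h$. Let $\tau=\varphi^\top\Sigma^{-1}\varphi$, so that $0<\mathbb E_\mu\tau\le N$. Define $d\nu/d\mu=\frac12(1+\tau/\mathbb E_\mu\tau)$. Then $r\le2$ and $r\tau\le2N$, so (8) holds.

Split the gates into two halves of size $K=m/4$, with empirical means $P$ and $P'$. In both cases $K\ge C\Lambda(L+h/\gamma^2)$, where $C$ is as large as we wish.

**Step 2: regression on the second half.** Put $\hat\Sigma=hI+P'[r\omega\varphi\varphi^\top]$. The matrix $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ has mean $I$, and it is a sum of $K$ independent positive semidefinite terms of norm at most $(1+L)/K$. For $x\in X$ let $x'$ be a nearest net point. By Lemma A.4, (1) and a Chernoff bound, with probability at least $1-\delta/2$,
$$\hat\Sigma\succeq\Sigma/2\qquad\text{and}\qquad P'[r(\iota_x-\iota_{x'})^2]\le2h\quad\text{for all }x\in X .$$
Condition on a second half with these properties.

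The vector $\theta_x=\hat\Sigma^{-1}P'[r\omega\varphi\,\iota_x]$ minimizes the nonnegative function
$$\theta\mapsto P'[r\omega(\iota_x-\varphi^\top\theta)^2]+h\|\theta\|^2,$$
whose quadratic part is $\theta^\top\hat\Sigma\theta$. At the coordinate vector $e_{x'}$, this function is at most $3h$. Hence
$$(e_{x'}-\theta_x)^\top\Sigma\,(e_{x'}-\theta_x)\le6h .$$
Define the residual
$$\zeta_x=\iota_x-\omega\varphi^\top\theta_x=(\iota_x-\iota_{x'})+(1-\omega)\iota_{x'}+\omega\varphi^\top(e_{x'}-\theta_x).$$
By (1), (8) and the Cauchy–Schwarz inequality,
$$\mathbb E_\mu\zeta_x^2\le3(h/2+h+6h)\le23h,\qquad|r\zeta_x|\le2+\sqrt{12Lh}\le6\sqrt{Lh}. \tag{9}$$

**Step 3: the separator.** Let $\Xi=\mathbb E_\mu[\omega\bar v\varphi^\top]-P[r\omega\bar v\varphi^\top]$, a $d\times N$ matrix. Use the coefficients $u=r\bar v$ on the first half and $u'=r\omega\,\Xi\hat\Sigma^{-1}\varphi$ on the second. Then $P'[\langle u',x\rangle\iota_x]=x^\top\Xi\theta_x$, and therefore
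$$P[\langle u,x\rangle\iota_x]+P'[\langle u',x\rangle\iota_x]-\mathbb E_\mu[\langle\bar v,x\rangle\iota_x]=P[r\langle\bar v,x\rangle\zeta_x]-\mathbb E_\nu[r\langle\bar v,x\rangle\zeta_x].$$
The function $\zeta_x$ does not depend on the first half. By (9), Bernstein's inequality and a union bound, with probability at least $1-\delta/4$ the right side is bounded in absolute value, for all $x\in X$, by
$$C\Big(\sqrt{h\Lambda/K}+\sqrt{Lh}\,\Lambda/K\Big)\le C\sqrt{h\Lambda/K}\le\gamma/2 .$$

**Step 4: its norm.** We have $P\|u\|^2\le4$ and
$$P'\|u'\|^2\le2\operatorname{tr}(\Xi\hat\Sigma^{-1}\Xi^\top)\le4\|\Xi\Sigma^{-1/2}\|_F^2 .$$
By (8), $-\Xi\Sigma^{-1/2}$ is the centered average of $K$ independent matrices of Frobenius norm at most $\sqrt{2L}$. Its expected norm is at most $\sqrt{2L/K}$. By the bounded differences inequality, its norm is at most $C\sqrt{L\Lambda/K}\le1$ with probability at least $1-\delta/4$.

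Thus the coefficients $u/2$ and $u'/2$ have mean square at most $1$ over all $M=2K$ gates. By Step 3 and Assumption 3.1, they achieve margin at least $\frac14(\gamma-\gamma/2)=\gamma/8$. ∎
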